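# The Limits of Transmission Channel Analysis: Orderings, Variances and the Number of Identified Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission channel analysis (TCA) splits an impulse response into effects along the paths of a graph, using one identified shock. The split depends on an ordering of the variables and on the variances of the other shocks. We determine how much of this dependence can be removed in structural VARMA models with unrestricted coefficients. A channel's effect is free of the ordering in all such models if and only if it is free of the variances, and if and only if it is a sum of reduced-form path effects. We then prove a lower bound for all methods that are free of the variances, are defined near a recursive model, and return the causal path effect in recursive models. The additional shocks that such a method identifies must form a vertex cover of a graph attached to the channel, and every vertex cover suffices. With $K$ variables, some channels need $K-1$ identified shocks. Finally, we construct stable three-variable VARs with a fixed impulse response in which a channel's effect at horizon $h$ is any prescribed polynomial of degree $h+1$ in a variance share.

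## 1 Introduction

The response of a linear economy to a shock of given size does not depend on how volatile the other shocks are. One would like an account of how that response is transmitted to have the same property. The transmission channel analysis (TCA) of Wegner, Lieb, Smeekes and Wilms (2024, henceforth WLSW) gives such an account with only one identified shock, but it has two kinds of dependence. The first is on an ordering of the variables, for which WLSW give sufficient conditions for invariance. The second is on the variances of all shocks. WLSW leave its removal open and suggest, as a partial remedy in theoretical models, making the other variances small.

We determine how far either dependence can be removed. Throughout, we work with stable and invertible structural vector autoregressive moving average (SVARMA) models whose coefficients are otherwise unrestricted.

Our first contribution is a necessary and sufficient condition for invariance to the ordering. Any two orderings determine a partition of the variables into common blocks. A channel's effect under one ordering is always a channel's effect under the other exactly when the channel is equivalent to one that records only the last variable visited in each block and period. For any other channel, no function of the second graph recovers the effect.

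Our second contribution shows that the two kinds of dependence affect the same channels. An effect is invariant to the other shocks' variances in all models exactly when it is invariant to all reorderings. The channels with this property are those computable from reduced-form paths.

Our third contribution is a lower bound that extends beyond TCA. Consider any method, defined at least near some recursive model, that returns the causal path effect in recursive models and does not depend on the other shocks' variances. We attach a *pivot graph* to each channel and show that the additional shocks the method identifies must cover every edge of that graph. An explicit method attains the bound. For a shock ordered first, decomposing the impact response of the last variable by the last mediator visited takes two identified shocks. Decomposing it by the first mediator visited takes $K-1$, which identifies the whole system up to a sign.

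Our fourth contribution shows how severe the dependence can be. In stable SVARs with an observed shock and unrestricted lag order, we hold the impulse responses fixed and assume that the mediator responds on impact. With three variables, the effect through the mediator at horizon $h\ge1$ can be any polynomial of degree $h+1$ in a variance share. With $K$ variables and $h\ge 2^{K-2}$, it can take unrelated values for all $2^{K-2}$ choices of the mediator's predecessors.

These effects appear in the New Keynesian model of WLSW. A numerical solution of their equations shows that raising one shock's standard deviation from $0.001$ to $0.002$ reverses the sign of the investment channel on impact.

The closest earlier results are Lemmas 1 and 2 of WLSW, the second of which rests on Christiano, Eichenbaum and Evans (1999). Particular order-free decompositions are also known. Gelbach (2016) gives one for a static regression, based on the omitted-variable formula (Cochran, 1938). Nikolaishvili (n.d.) sums reduced-form VAR paths through a chosen variable. Dufour and Wang (2026) allocate an impulse response to mediators without an ordering. These are instances of the invariant channels below, and the sufficiency half of our classification extends the algebra behind them. The converse statements are, to our knowledge, new.

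Our lower bound is related to the channel-by-channel identification criterion of Avin, Shpitser and Pearl (2005), whose obstacle arises in nonparametric models and is absent here. That regression coefficients move with shock variances is familiar from identification through heteroskedasticity (Rigobon, 2003). One of our proofs uses the classical link between weighted least squares and exactly determined subsystems (Ben-Tal and Teboulle, 1990).

Section 2 gives an example, Section 3 the framework and Section 4 the main results. Section 5 revisits two applications of WLSW, and Section 6 concludes. Proofs are in Appendix A and numerical details in Appendix B.

## 2 Variance Dependence in a Simple Macroeconomic Model

Let consumption, investment and inflation satisfy

$$
\mathsf C=-\varepsilon_1+\sqrt a\,\varepsilon_2,\qquad
\mathsf I=-\varepsilon_1+\sqrt b\,\varepsilon_3,\qquad
\pi=-\varepsilon_1+\sqrt a\,\varepsilon_2+\sqrt b\,\varepsilon_3 ,
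$$

with uncorrelated unit-variance shocks. The monetary shock $\varepsilon_1$ lowers each variable by one, whatever the values of $a,b>0$.

**Two channels.** Order the variables as $\mathsf C,\mathsf I,\pi$. Following WLSW, let the consumption channel be $\{\varepsilon_1\to\mathsf C\to\pi\}$ and the investment channel be $\{\varepsilon_1\to\mathsf I\to\pi,\ \varepsilon_1\to\mathsf C\to\mathsf I\to\pi\}$. Their shares of the inflation response are the coefficients in the regression of $\pi$ on $\mathsf C$ and $\mathsf I$:

$$
\frac{a+ab}{a+b+ab}\qquad\text{and}\qquad\frac{b+ab}{a+b+ab}.
$$

Each channel records only which of $\mathsf C$ and $\mathsf I$ a path visits last. This is why the same two numbers arise when $\mathsf C$ and $\mathsf I$ are swapped.

**Small variances.** If $a$ and $b$ shrink in proportion, the consumption share tends to $a/(a+b)$. The monetary shock then explains almost all fluctuations, yet the share can be anywhere in $(0,1)$. It is set by the ratio of two negligible variances. Section 4 asks which channels escape this problem and what another method would need in order to avoid it.

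## 3 The General Framework

### 3.1 Dynamic Models and Transmission Effects

Fix $K\ge2$ and lag orders $\ell\ge1$, $q\ge0$. A *model* is a pair $(\Gamma,S)$ defining

$$
y_t=\sum_{l=1}^{\ell}C_l\,y_{t-l}+\sum_{l=0}^{q}M_l\,S\,\varepsilon_{t-l},\qquad M_0=I .
$$

Here $\varepsilon_t$ is white noise with identity covariance, $S$ is nonsingular, and $\Gamma=(C_1,\dots,C_\ell,M_1,\dots,M_q)$ is stable and invertible. The shock of interest is shock $i$, with impact vector $\varphi=Se_i$. Changing the variance of shock $k$ means multiplying column $k$ of $S$ by a positive number.

Given an ordering $\sigma$ of the variables, write

$$
\Sigma=SS'=GDG',\qquad W=G^{-1},
$$

where $D$ is diagonal and $G=G_\sigma$ is unit lower triangular in the ordering $\sigma$. The TCA graph has a node for the shock and a node $(a,t)$ for each variable $a$ and period $0\le t\le h$. Its edges and path coefficients are:

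| Edge | Range | Path coefficient |
|---|---|---|
| $(a,t)\to(b,t)$ | $a$ before $b$ | $-W_{ba}$ |
| $(a,t-l)\to(b,t)$ | $1\le l\le\ell$ | $(WC_l)_{ba}$ |
| shock $\to(b,l)$ | $0\le l\le q$ | $(WM_l\varphi)_b$ |

This is the graph of WLSW: their $A_0$ is $S^{-1}$ and their product $DL$ is $W$. We keep edges whose coefficient happens to vanish, so that all models share one graph.

Fix an outcome node $(j,h)$. A *channel* $P$ is any set of paths from the shock to that node. The weight of a path is the product of its coefficients. The sum of the weights over $P$ is a polynomial $F_P(\Gamma,\varphi,G)$, and the *transmission effect* is

$$
Q_P(\Gamma,S)=F_P(\Gamma,Se_i,G_\sigma).
$$

Edges between variables that are time shifts of one another share a coefficient, so distinct paths can have identical weights. Two channels in the same graph are *equivalent* if they have the same polynomial $F_P$. Apart from time shifts, the path coefficients can be varied independently. Equivalence therefore means that the paths of the two channels can be matched so that matched paths use the same coefficients equally often. For $h=0$ it is equality.

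### 3.2 Exit Channels

Let $\mathcal B$ be a partition of the ordered variables into consecutive blocks. A *cell* is one block in one period.

**Definition 1.** The *exit sequence* of a path retains only the last node that the path visits in each cell. A channel is a *$\mathcal B$-exit channel* if membership depends only on the exit sequence. If $\mathcal B$ has a single block, we call it a *reduced-form channel*.

An exit sequence is itself a path. The set of exit sequences does not change when variables are permuted within blocks, so an exit channel is defined under all such orderings.

Let $G_0$ be the block-diagonal part of $G$, and put $H=GG_0^{-1}$. This is the unit block Cholesky factor of $\Sigma$. It does not depend on the ordering within blocks.

**Lemma 1.** *The total weight of the paths with exit sequence $e$ equals the weight of $e$ computed with $H$ in place of $G$.*

With a single block, $H=I$. The effect of a reduced-form channel is then a sum of products of entries of $M_l\varphi$ and $C_l$, which explains the name.

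**Example 1.** In an SVAR, take the paths whose last node in periods $0,\dots,r$ belongs to variable $m$, where $r<h$. This is a reduced-form channel. Its effect is the stage-$r$ contribution of $m$ in Dufour and Wang (2026).

**Example 2.** Let $h=0$, and take one block of mediators followed by the outcome. The exit sequence records the last mediator visited. The resulting decomposition has the form used by Gelbach (2016): each mediator's response times its multiple-regression coefficient.

## 4 Main Results

Sections 4.1 and 4.2 classify the invariant channels. Section 4.3 gives the lower bound for arbitrary methods, and Section 4.4 shows how widely a non-invariant effect can vary.

### 4.1 Invariance to the Ordering

The *common partition* of two orderings $\sigma$ and $\tau$ has a cut after position $c$ whenever the first $c$ variables form the same set under both.

**Theorem 1.** *Let $P$ be a channel under $\sigma$, and let $\mathcal B$ be the common partition of $\sigma$ and $\tau$. The following are equivalent.*

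*(i) Some channel under $\tau$ has the same effect as $P$ in every model.*

*(ii) On the set of all models, $Q_P$ is a function of $(\Gamma,\varphi,G_\tau)$.*

*(iii) $P$ is equivalent to a $\mathcal B$-exit channel.*

*If these conditions fail, then for Lebesgue-almost every model no channel under $\tau$ has effect $Q_P$.*

Condition (ii) allows any function of the path coefficients under $\tau$ and of the responses to the shock. Allowing such functions therefore adds no invariant effects.

The theorem also shows that one reordering tests many. Moving the first variable to the end gives a common partition with a single block. An effect that survives this one move in all models survives all $K!$ orderings.

### 4.2 Invariance to the Variances

**Theorem 2.** *For a channel $P$ under $\sigma$, the following are equivalent.*

*(i) For some fixed $k\ne i$, and in every model, $Q_P$ does not depend on the variance of shock $k$.*

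*(ii) In every model, $Q_P$ does not depend on the variance of any shock other than $i$.*

*(iii) Under every ordering, some channel has the same effect as $P$ in every model.*

*(iv) $P$ is equivalent to a reduced-form channel.*

On impact, the single-block partition has only one exit sequence. The only variance-free TCA effects at $h=0$ are therefore zero and the total effect.

### 4.3 Identification Requirements

Theorem 2 leaves open whether another method could do better. Label the variables in the order $\sigma$, and call a model *recursive* if $S$ is lower triangular. Such a model can be read as a causal system with uncorrelated equation shocks, and $Q_P$ is then the usual causal path effect. We ask that a method be right at least in this case.

**Definition 2.** Let $J$ be a set of shocks containing $i$. A *variance-free rule for $P$ based on $J$* is a real function $\rho$, defined on an open set of models that contains a recursive model, with these properties on its domain:

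- **(R1)** $\rho=Q_P$ at recursive models.
- **(R2)** $\rho$ does not depend on the variances of shocks other than $i$.
- **(R3)** $\rho$ depends only on the reduced form $(\Gamma,\Sigma)$ and the identified columns $S_{\cdot J}$.

The rule need not be continuous, additive or based on paths, and its domain can be arbitrarily small. TCA satisfies (R1) and (R3) with $J=\{i\}$.

In a recursive model the shock has only one nonzero edge into period $0$, the one to $(i,0)$. Call a path *active* unless it begins with an edge to some $(b,0)$ with $b\ne i$.

Take $a<b$, both different from $i$. Consider all pairs $(p,t)$ in which $p$ is an active path using the edge $(a,t)\to(b,t)$. Let $p^-$ be the path obtained from $p$ by skipping the node $(a,t)$. Let $w(p,t)$ be the product of the coefficients on $p$, leaving out that one edge. Define

$$
\Pi_{ab}=\sum_{(p,t)}\big(\mathbf 1\{p\in P\}-\mathbf 1\{p^-\in P\}\big)\,w(p,t).
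$$

**Definition 3.** The *pivot graph* of $P$ has vertex set $\{1,\dots,K\}\setminus\{i\}$. It joins $a$ and $b$ when $\Pi_{ab}$ is a nonzero polynomial in the path coefficients.

The pivot graph depends on the channel and not on parameter values. No terms of $\Pi_{ab}$ cancel if $h=0$ or if all its nonzero terms have the same sign. In these cases $a$ and $b$ are joined exactly when skipping $a$ on the way to $b$ can move an active path into or out of $P$.

**Theorem 3.** *Let $P$ be a channel and let $J\ni i$.*

*(i) If some edge of the pivot graph has no endpoint in $J$, there is no variance-free rule for $P$ based on $J$.*

*(ii) Otherwise there is such a rule. It can be chosen rational in $(\Gamma,S)$ and defined at almost every model, including every recursive model.*

*The least number of shocks that must be identified is thus one plus the vertex cover number of the pivot graph.*

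The rule in part (ii) is explicit. Let $U$ be the complement of $J$. Form $\tilde S$ from $S$ by replacing the columns $S_{\cdot U}$ with $S_{\cdot U}S_{UU}^{-1}$. Let $\tilde G$ be the unit lower triangular factor in the LU decomposition of $\tilde S$, and set

$$
\rho(\Gamma,S)=F_P(\Gamma,\varphi,\tilde G). \tag{1}
$$

This rule is additive over disjoint channels. By Lemma 1, it assigns the total effect to the set of all paths. When every shock is identified, it replaces the regressions of TCA with instrumental-variable regressions that use the preceding shocks as instruments. We do not claim that it is the only such rule.

**Corollary 1.** *Let $i=1$ and $K\ge3$. In (i) to (iii), let $h=0$ and $j=K$, and call $2,\dots,K-1$ the mediators. The least number of identified shocks needed for variance-free rules is:*

*(i) $2$, for all channels of the decomposition by the last mediator visited;*

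*(ii) $K-1$, for all channels of the decomposition by the first mediator visited;*

*(iii) $r$, for the single channel of paths that visit exactly one of $2,\dots,r$, where $2\le r\le K-1$;*

*(iv) $2$, for the paths that visit variable $k$ at least once, where $h\ge1$, $1<k<K$ and $j\ne k$.*

Identifying $K-1$ shocks determines the last column of $S$ up to sign. For some channels, therefore, a variance-free method needs full identification.

Theorem 3 also settles when small variances solve the problem.

**Corollary 2.** *Let $i=1$ and $\varphi_1\ne0$. Multiply the other columns of $S$ by $\delta$ and let $\delta\to0$. Then $Q_P$ converges. The limit is independent of the relative variances of the other shocks in all such models if and only if the pivot graph has no edges.*

### 4.4 The Range of Transmission Effects

Let $q=0$ and $i=1$, and let $j$ and $k$ be distinct variables other than $1$. Let $P$ consist of the paths that visit $k$ at least once. Fix $h\ge1$ and any vectors $\theta_0,\dots,\theta_h\in\mathbb R^K$ with $\theta_{0,1}\theta_{0,k}\neq0$.

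Call a stable SVAR of any finite lag order *admissible* if its responses to shock $1$ through horizon $h$ are $\theta_0,\dots,\theta_h$ and the first row of $S$ is $(\theta_{0,1},0,\dots,0)$. The second condition says that the shock is observed, up to scale, as the innovation in variable $1$.

**Theorem 4.**

*(i) Let $K=3$, $k=2$ and $j=3$, with the natural ordering. Multiply the variances of shocks $2$ and $3$ by $\lambda_2,\lambda_3>0$. For every real polynomial $f$ of degree $h+1$ there is an admissible model in which*

$$
Q_P=f\Big(\frac{\lambda_3}{\lambda_2+\lambda_3}\Big)\qquad\text{for all }\lambda_2,\lambda_3 .
$$

*In particular, $Q_P$ can change sign $h+1$ times as $\lambda_3/\lambda_2$ increases. No admissible model has more sign changes.*

*(ii) Let $K\ge3$ and $h\ge2^{K-2}$. Choose any number $v_R$ for each $R\subseteq\{2,\dots,K\}\setminus\{k\}$. There is one admissible model in which $Q_P=v_R$ under every ordering that starts with variable $1$ and places exactly $\{1\}\cup R$ before $k$.*

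The horizon in part (ii) is optimal up to a factor of order $K$. By equation (A.3) below, the effects are rational functions of $S$ and of two rows of each of $h$ moving average matrices. Attaining arbitrary values thus requires $K^2+2Kh\ge2^{K-2}$.

Theorem 4 is not specific to TCA. Rotating the last $K-1$ columns of $S$ turns any admissible model into a recursive one without changing $(\Gamma,\Sigma,\varphi)$. Any method defined on all models that satisfies (R1) and (R3) with $J=\{1\}$ therefore agrees with TCA on admissible models.

## 5 Applications

### 5.1 Implementation Effects of Spending News

WLSW order defence news, defence spending and output in that sequence, and treat the news shock as observed. Their implementation channel consists of the paths through defence spending.

Provided spending responds on impact, this is the setting of Theorem 4(i). The responses to the news shock then place no restriction on the implementation effect at any given horizon $h\ge1$. Checking two extreme variance ratios need not bound the effect, or even determine its sign.

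By Corollary 1(iv), a variance-free version needs a second identified shock, and the spending shock suffices. These are the two shocks used by a counterfactual in the manner of Sims and Zha (2006), which holds spending fixed by means of spending shocks. For this channel, TCA saves one shock relative to that counterfactual, and no variance-free rule can keep the saving.

### 5.2 Monetary Transmission in a New Keynesian Model

The consumption and investment channels of WLSW record the node just before a path first reaches inflation. They are exit channels for the blocks $\{\mathsf C,\mathsf I\},\{\pi\}$, so swapping consumption and investment preserves their effects at every horizon.

On impact, the pivot graph of each channel has the edge $\{\mathsf I,\pi\}$. By Corollary 2, small variances cannot be relied on to make these effects variance-free.

To gauge the magnitude, we solved the log-linear model printed in Appendix E of WLSW at its baseline calibration. What follows is a numerical illustration, calculated by hand and not compared with their replication code. None of the theorems uses it. The impact responses to unit innovations are:

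| | Monetary | Preference | Capital quality |
|---|---|---|---|
| $\mathsf C$ | $-0.4751$ | $0.3669$ | $0.3156$ |
| $\mathsf I$ | $-0.2181$ | $-0.2822$ | $0.1784$ |
| $\pi$ | $-0.4949$ | $0.3145$ | $-0.1363$ |

Let $r$ be the standard deviation of the capital-quality shock divided by that of the preference shock. When both are small, the investment channel's share of the impact response of inflation is approximately

$$
0.441\cdot\frac{6.89-3.52\,r^2}{45.8+0.253\,r^2}.
$$

WLSW set both standard deviations to $0.001$. Keeping that value for the preference shock gives:

| Capital-quality s.d. | $0.0001$ | $0.001$ | $0.002$ | $0.01$ |
|---|---|---|---|---|
| Investment share | $0.07$ | $0.03$ | $-0.07$ | $-2.1$ |
| Consumption share | $0.93$ | $0.97$ | $1.07$ | $3.1$ |

At their calibration the investment channel is disinflationary on impact, as they report. Its sign reverses at $r\approx1.4$, although no response to the monetary shock changes. Their finding that consumption is the main disinflationary channel holds on impact throughout this range.

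## 6 Conclusion

Three properties of a transmission measure are in tension: it uses one identified shock, it is correct in recursive models, and it is free of the other shocks' variances. They can be combined exactly when the channel's pivot graph has no edges. Otherwise one can keep the first two, as TCA does, or keep the last two by identifying a vertex cover. Within TCA, the channels that are free of the variances are the same as those that are free of the ordering.

These results concern unrestricted coefficients and population quantities. Cross-equation restrictions in a particular equilibrium model may create further invariances. Inference for rule (1), especially when a pivot of the LU decomposition is small, remains to be studied.

## References

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Ben-Tal, A., and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.

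Christiano, L. J., Eichenbaum, M., and Evans, C. L. (1999). Monetary policy shocks: What have we learned and to what end? *Handbook of Macroeconomics*, 1A, 65–148.

Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. *Supplement to the Journal of the Royal Statistical Society*, 5, 171–176.

Dufour, J.-M., and Wang, E. (2026). Transmission channels, dynamic mediation, and higher-order impulse responses. arXiv:2509.05284.

Gelbach, J. B. (2016). When do covariates matter? And which ones, and how much? *Journal of Labor Economics*, 34, 509–543.

Nikolaishvili, G. (n.d.). Measuring dynamic transmission using pass-through impulse response functions. Working paper.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 777–792.

Sims, C. A., and Zha, T. (2006). Does monetary policy generate recessions? *Macroeconomic Dynamics*, 10, 231–272.

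Wegner, E., Lieb, L., Smeekes, S., and Wilms, I. (2024). Transmission channel analysis in dynamic models. arXiv:2405.18987, revised version.

## Appendix A. Proofs of Main Theorems

### A.1 Preliminary Results

Label the variables in the order $\sigma$, and let $E_{ba}=e_be_a'$. For $a<b$ define the polynomial

$$
\partial_{ab}F_P(\Gamma,\varphi,G)=\frac{d}{ds}F_P\big(\Gamma,\varphi,G(I+sE_{ba})\big)\Big|_{s=0}.
$$

The stable and invertible $\Gamma$ form a nonempty open set, so polynomial identities proved on that set hold everywhere. We use three further facts.

**Generators.** The matrices $I+sE_{ba}$ form a one-parameter group. Hence $\partial_{ab}F_P\equiv0$ implies that $F_P$ is invariant under $G\mapsto G(I+sE_{ba})$. A unit lower triangular matrix that differs from $I$ only on $U\times U$ is a product of such matrices with $a,b\in U$. If $U$ is an interval, the pairs $b=a+1$ suffice, because the commutator of $I+sE_{cb}$ and $I+s'E_{ba}$ is $I+ss'E_{ca}$.

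**Realisation.** Take any $\varphi\ne0$ and any positive definite $\Sigma$. Rescale $\Sigma$ so that $\varphi'\Sigma^{-1}\varphi=1$, which changes no unit Cholesky factor. Complete $\Sigma^{-1/2}\varphi$ to an orthogonal matrix and multiply on the left by $\Sigma^{1/2}$. This gives $S$ with $SS'=\Sigma$ and $Se_i=\varphi$. If $v\ne0$ and $v'\Sigma^{-1}\varphi=0$, any given other column can be taken proportional to $v$.

**Derivative.** Perturb $\Sigma=GDG'$ in the direction $GXG'$, with $X$ symmetric. The matrix $N=G^{-1}\dot G$ is strictly lower triangular, and $X=ND+\dot D+DN'$. Thus $N_{ba}=X_{ba}/D_a$ for $a<b$. With $\Gamma$ and $\varphi$ fixed, this gives

$$
\dot F_P=\sum_{a<b}\frac{X_{ba}}{D_a}\,\partial_{ab}F_P . \tag{A.1}
$$

**Proof of Lemma 1.** Cells are consecutive in the order of the nodes, so a path visits each cell in at most one uninterrupted run. The diagonal blocks of $W$ are those of $G_0^{-1}$. The total weight of the runs from $c$ to $b$ inside one cell is therefore $(G_0)_{bc}$.

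Fix two successive nodes $x$ and $(b,t)$ of an exit sequence. Sum over the node at which the path enters the cell of $(b,t)$ and over the run inside that cell. The result is

$$
\sum_c (G_0)_{bc}\times\big(\text{coefficient of }x\to(c,t)\big).
$$

By the table in Section 3.1, this is the coefficient of $x\to(b,t)$ with $W$ replaced by $G_0W=H^{-1}$. Multiplying over the visited cells proves the lemma. ∎

**Lemma A.1.** *If $\partial_{c,c+1}F_P\equiv0$ whenever $c$ and $c+1$ lie in the same block of $\mathcal B$, then $P$ is equivalent to a $\mathcal B$-exit channel.*

*Proof.* Since $G=HG_0$, the fact on generators gives $F_P(\Gamma,\varphi,G)=F_P(\Gamma,\varphi,H)$. At $H$, all edges inside cells have coefficient zero. So $F_P(\Gamma,\varphi,H)$ is the total weight at $H$ of the exit sequences that belong to $P$. By Lemma 1, this equals $F_{P^*}(\Gamma,\varphi,G)$, where $P^*$ is the set of paths whose exit sequence belongs to $P$. ∎

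**Lemma A.2.** *If $\varphi=\xi Ge_i$ for a scalar $\xi\neq0$, and $a<b$ both differ from $i$, then $\partial_{ab}F_P=\Pi_{ab}$. This vanishes for all $(\Gamma,G,\xi)$ if and only if $ab$ is not an edge of the pivot graph.*

*Proof.* Replacing $G$ by $G(I+sE_{ba})$ replaces $W$ by $(I-sE_{ba})W$. In each period $t$, this changes the coefficients in two ways only:

- The coefficient of $(a,t)\to(b,t)$ increases by $s$.
- For every parent $x$ of $(a,t)$, the coefficient of $x\to(b,t)$ decreases by $s$ times that of $x\to(a,t)$.

Since $a\neq i$, the vector $W\varphi=\xi e_i$ is unchanged, so inactive paths keep weight zero.

Now differentiate the weights of the active paths in $P$. The first change contributes $w(p,t)$ for each pair $(p,t)$ with $p\in P$. For the second, insert $(a,t)$ between $x$ and $(b,t)$. This matches its terms one to one with the pairs $(p,t)$ such that $p^-\in P$, and each contributes $-w(p,t)$. Inserting or skipping $(a,t)$ keeps a path active because $a,b\neq i$. The sum is $\Pi_{ab}$.

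For the last claim, $G$, $C_l$, $M_l$ and $\xi$ can be chosen to give the distinct coefficients on active paths any values, subject only to $\xi\ne0$. ∎

### A.2 Proofs of Main Results

**Proof of Theorem 1.** Lemma 1 gives (iii)⇒(i), since $\sigma$ and $\tau$ have the same $H$ and the same exit sequences. The implication (i)⇒(ii) is immediate.

Assume (ii). Let $c$ and $c+1$ lie in the same block of $\mathcal B$. The set $R$ of the first $c$ variables under $\tau$ then differs from $L=\{1,\dots,c\}$. By Lemma A.1, it suffices to prove $\partial_{c,c+1}F_P\equiv0$.

*Step 1: a direction that fixes $G_\tau$.* The matrix $\Sigma+s\,\Sigma_{\cdot R}\Sigma_{RR}^{-1}\Sigma_{R\cdot}$ arises from $\Sigma$ by multiplying the first $c$ Cholesky pivots under $\tau$ by $1+s$. It has the same $G_\tau$. By (ii) and the realisation fact, $F_P$ has derivative zero in this direction.

Put $Y=G_{R\cdot}$. The direction equals $GXG'$ with $X=DY'(YDY')^{-1}YD$. Equation (A.1) gives

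$$
\sum_{a<b}\big[DY'(YDY')^{-1}Y\big]_{ba}\;\partial_{ab}F_P(\Gamma,\varphi,G)=0 \tag{A.2}
$$

for every positive diagonal $D$. The derivatives $\partial_{ab}F_P$ do not involve $D$.

*Step 2: two nonzero minors.* Let $T=\{1,\dots,c-1,c+1\}$, and list $R$ as $r_1<\dots<r_c$. We have $r_m\ge m$ for all $m$, and $r_c\ge c+1$. So if $n_1<\dots<n_c$ lists either $L$ or $T$, then $r_m\ge n_m$ for all $m$.

The matrix with ones at the positions $(r_m,n_m)$ and zeros elsewhere is lower triangular, and the corresponding minor equals one. A small diagonal perturbation followed by column scaling makes it unit lower triangular and keeps the minor nonzero. Hence $\det G_{RL}$ and $\det G_{RT}$ are nonzero polynomials in $G$. Take $G$ at which neither vanishes.

*Step 3: isolating one term.* In (A.2), let $D_a=1$ for $a\in T$ and let $D_a\to0$ for $a\notin T$. The matrix in brackets converges. In the limit its rows outside $T$ are zero, and its rows in $T$ form $Y_{\cdot T}^{-1}Y$, whose columns in $T$ form the identity.

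A nonzero entry $(b,a)$ with $a<b$ thus requires $b\in T$ and $a\notin T$. The only such pair is $(c+1,c)$. By Cramer's rule, that entry equals $\det G_{RL}/\det G_{RT}\ne0$. So $\partial_{c,c+1}F_P$ vanishes for a dense set of $G$, and hence identically. This proves (iii).

Finally, suppose (i) fails. For each of the finitely many channels under $\tau$, the difference between its effect and $Q_P$ is a nonzero rational function of $(\Gamma,S)$. Its zero set has measure zero. ∎

**Proof of Theorem 2.** Under (iv), Lemma 1 with $H=I$ shows that $Q_P$ depends only on $(\Gamma,\varphi)$, which gives (ii). It also gives (iii). Theorem 1, with $\tau$ the reverse of $\sigma$, gives (iii)⇒(iv). Clearly (ii)⇒(i).

Assume (i). Choose $G$, $D$ and $\varphi$ such that $x=G^{-1}\varphi$ has no zero entry. For $a<b$, put

$$
u=D_ax_b\,e_a-D_bx_a\,e_b,\qquad v=Gu .
$$

Then $v'\Sigma^{-1}\varphi=u'D^{-1}x=0$, so a multiple of $v$ can be realised as column $k$ of $S$. Changing the variance of shock $k$ moves $\Sigma$ in the direction $Guu'G'$. By (A.1),

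$$
0=-D_b\,x_ax_b\;\partial_{ab}F_P .
$$

Thus every $\partial_{ab}F_P$ vanishes on an open set, and hence identically. Lemma A.1 gives (iv). ∎

**Proof of Theorem 3(i).** Suppose that a rule $\rho$ exists, and let $a<b$ lie outside $J$. We show that $\Pi_{ab}=0$.

Fix a recursive model $(\Gamma,S)$ in the domain. We multiply $S$ on the right by matrices that act only on coordinates $a$ and $b$, written as $2\times2$ matrices. As long as the models stay in the domain, a rotation $O(\alpha)$ preserves $\rho$ by (R3), and a positive diagonal matrix preserves it by (R2).

For a fixed small $\alpha\ne0$, define

$$
Z(s_1,\dots,s_4)=\operatorname{diag}(e^{s_1},e^{s_2})\,O(s_3)\,O(\alpha)\,\operatorname{diag}(e^{s_4},1)\,O(-\alpha).
$$

When $\alpha$ and the $s_m$ are small, every partial product is close to $I$. Hence $\rho(\Gamma,SZ)=\rho(\Gamma,S)$.

At the origin $Z=I$. Its four partial derivatives there are the two diagonal matrix units, a nonzero skew-symmetric matrix, and a symmetric matrix with off-diagonal entry $\sin\alpha\cos\alpha\ne0$. They are linearly independent. By the inverse function theorem, these matrices $Z$ fill a neighbourhood of $I$. In particular,

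$$
\rho\big(\Gamma,S(I+sE_{ba})\big)=\rho(\Gamma,S)\qquad\text{for all small }s .
$$

The model on the left is recursive and has the same $\varphi=S_{ii}Ge_i$. Its unit Cholesky factor is $G\big(I+s(S_{bb}/S_{aa})E_{ba}\big)$. By (R1) and Lemma A.2, $\Pi_{ab}$ vanishes at $(\Gamma,G,S_{ii})$.

This holds at every recursive model in the domain, and so on a nonempty open set of $(\Gamma,G,S_{ii})$. Hence $\Pi_{ab}=0$ identically. ∎

**Proof of Theorem 3(ii).** Define $\rho$ by (1) wherever $S_{UU}$ is nonsingular and all leading principal minors of $\tilde S$ are nonzero. It is rational.

For (R2), rescaling a column in $U$ leaves $\tilde S$ unchanged. Rescaling a column in $J\setminus\{i\}$ changes only the upper triangular factor of $\tilde S$.

For (R3), note that $S_{\cdot U}S_{\cdot U}'=\Sigma-S_{\cdot J}S_{\cdot J}'$. This matrix determines the column space of $S_{\cdot U}$, which in turn determines $S_{\cdot U}S_{UU}^{-1}$.

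For (R1), let $S$ be lower triangular. Then $\tilde S=GN\Delta$, where $\Delta$ is diagonal and nonsingular, and $N$ equals $(G_{UU})^{-1}$ on $U\times U$ and the identity elsewhere. The model therefore lies in the domain, which is consequently open and of full measure, and $\tilde G=GN$.

The matrix $N$ is a product of matrices $I+sE_{ba}$ with $a<b$ in $U$. Each preserves column $i$ of $G$, and none of these pairs is an edge of the pivot graph. By Lemma A.2, each preserves $F_P$. Hence $\rho=Q_P$. ∎

**Proof of Corollary 1.** In (i) to (iii), the active paths are those whose first variable is $1$, and no terms cancel. A set $J$ serves several channels exactly when it covers the union of their pivot graphs.

(i) Skipping $a$ before $b$ changes the last mediator exactly when $b=K$. The union is a nonempty star centred at $K$, with cover number one.

(ii) For any $2\le a<b\le K$, take the path that starts $1\to a\to b$ and then goes directly to $K$ if $b<K$. Skipping $a$ changes its first mediator. The union is complete on $K-1$ vertices, with cover number $K-2$.

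(iii) The same path shows that $ab$ is an edge whenever $a\le r$. If $a>r$, skipping $a$ never changes membership. A largest independent set is $\{r+1,\dots,K\}$, so the cover number is $r-1$.

(iv) Only skipping $k$ can change membership, and all nonzero terms have the same sign. The path $(1,0)\to(k,0)\to(K,0)\to(j,1)\to\dots\to(j,h)$ gives a nonzero term. The pivot graph is a nonempty star centred at $k$. ∎

**Proof of Corollary 2.** Let $V$ be the identity matrix with its first column replaced by $\varphi/\varphi_1$. The first column of $V^{-1}S$ is $\varphi_1e_1$, so its lower right $(K-1)\times(K-1)$ block $Y$ is nonsingular.

After the other columns are scaled by $\delta$, the matrix $V^{-1}\Sigma(V^{-1})'$ has leading entry $\varphi_1^2+O(\delta^2)$. The rest of its first column is $O(\delta^2)$, and its Schur complement is $\delta^2YY'+O(\delta^4)$. Hence

$$
G\to G^\circ=V\operatorname{diag}(1,\hat G),
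$$

where $\hat G$ is the unit Cholesky factor of $YY'$. It follows that $Q_P\to F_P(\Gamma,\varphi,G^\circ)$.

The scaled covariance matrix is $\varphi\varphi'+\delta^2(SS'-\varphi\varphi')$, so the limit satisfies (R3) with $J=\{1\}$. It satisfies (R1) because $G$ does not depend on $\delta$ in a recursive model. If the pivot graph has an edge, Theorem 3(i) shows that (R2) fails. If it has none, Lemma A.2 gives $F_P(\Gamma,\varphi,G^\circ)=F_P(\Gamma,\varphi,V)$, which depends only on $(\Gamma,\varphi)$. ∎

**Proof of Theorem 4.** Write $C(z)=I-\sum_lC_lz^l$ and $\Psi(z)=C(z)^{-1}=\sum_t\Psi_tz^t$. Put $\vartheta(z)=e_k'\Psi(z)\varphi$, $g=Ge_k$ and $\psi(z)=\Psi(z)g$. Let $[z^n]$ denote the coefficient of $z^n$.

*Step 1: a formula for the effect.* The edges between variables have generating matrix $I-WC(z)$. The paths between variables therefore have generating matrix $\Psi(z)G$.

Let $\eta(z)$ generate the paths from the shock to their first visit to $k$. Splitting each path at that visit gives $\vartheta=\eta\psi_k$ and $Q_P=[z^h]\,\eta\psi_j$. Since $\psi_k(0)=1$,

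$$
Q_P=[z^h]\;\frac{\vartheta(z)\,\psi_j(z)}{\psi_k(z)} . \tag{A.3}
$$

*Step 2: any $\Psi_1,\dots,\Psi_h$ occur in a stable VAR.* Let $\Lambda(z)$ be the formal logarithm of $I+\sum_{t=1}^h\Psi_tz^t$, truncated at degree $h$. The matrix function $e^{-\Lambda(z)}$ is entire and everywhere nonsingular. Its Taylor polynomials converge uniformly on the closed unit disc. One of sufficiently high degree, at least $h$, is therefore nonsingular on that disc. Take it as $C(z)$. Its inverse has the required coefficients through degree $h$.

In an admissible model $\varphi=\theta_0$ and $g_1=0$. We may thus choose columns $2,\dots,K$ of $\Psi_1,\dots,\Psi_h$ freely, and then choose each first column so that $\Psi_t\varphi=\theta_t$. This does not affect $\psi$ through degree $h$.

Below, $r(z)$ is a polynomial of degree at most $h$ with $r(0)=0$. Because $\vartheta(0)\ne0$, it can be chosen to give $[z^m](\vartheta r)$ arbitrary values for $m=1,\dots,h$.

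*Step 3: part (i).* For $\gamma\ne0$, give $S$ the columns $\theta_0$, $(0,1,0)'$ and $(0,1,\gamma)'$. After the variances are rescaled, $g=(0,1,\gamma s)'$ with $s=\lambda_3/(\lambda_2+\lambda_3)$. Through degree $h$, set

$$
\Psi_{22}(z)=1,\qquad\Psi_{23}(z)=-z/\gamma,\qquad\Psi_{32}(z)=r(z),\qquad\Psi_{33}(z)=1+dz .
$$

Then (A.3) becomes

$$
Q_P=[z^h]\;\vartheta(z)\,\frac{r(z)+\gamma s(1+dz)}{1-sz}.
$$

The coefficient of $s^{h+1}$ is $\gamma\theta_{0,k}$, and that of $s^h$ is $\gamma(\theta_{1,k}+d\theta_{0,k})$. For $0\le n<h$, the coefficient of $s^n$ is $[z^{h-n}](\vartheta r)$ plus a term that does not involve $r$. Choosing $\gamma$, then $d$, then $r$ matches all the coefficients of $f$.

In any admissible three-variable model, $g=(0,1,g_3)'$ with

$$
g_3=\frac{\lambda_2S_{22}S_{32}+\lambda_3S_{23}S_{33}}{\lambda_2S_{22}^2+\lambda_3S_{23}^2}.
$$

This is monotone or constant in $\lambda_3/\lambda_2$. Both $\psi_2$ and $\psi_3$ are affine in $g_3$, and $\psi_2-1$ is divisible by $z$. So (A.3) is a polynomial of degree at most $h+1$ in $g_3$, which bounds the number of sign changes.

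*Step 4: part (ii).* Choose the last $K-1$ columns of $S$ with zero first entries, so that they contribute the covariance matrix $I+\mathbf 1\mathbf 1'$ to variables $2,\dots,K$. After conditioning on variable $1$ and on $R$, the remaining covariance matrix is $I+\mathbf 1\mathbf 1'/(|R|+1)$.

Hence $g=g_R$ equals $0$ on $\{1\}\cup R$, equals $1$ at $k$, and equals $1/(|R|+2)$ elsewhere. These $2^{K-2}$ vectors are distinct. Choose a vector $u$ with $u_1=0$ such that the numbers $x_R=u'g_R$ are distinct.

On columns $2,\dots,K$ and through degree $h$, let row $k$ of $\Psi(z)$ be $e_k'-zu'$ and let row $j$ be $e_j'+r(z)e_k'$. Then (A.3) gives

$$
Q_P=g_{R,j}\,[z^h]\frac{\vartheta(z)}{1-x_Rz}+\sum_{n=0}^{h-1}x_R^{\,n}\,[z^{h-n}](\vartheta r).
$$

The first term does not involve $r$. The second is an arbitrary polynomial of degree at most $h-1$, evaluated at $x_R$. Since $h\ge2^{K-2}$, Lagrange interpolation gives an $r$ with $Q_P=v_R$ for every $R$. ∎

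## Appendix B. Details for the New Keynesian Application

Let $\mathsf K$ be capital, $\mathsf Y$ output, $\mathsf m$ marginal cost, $\mathsf r$ the real rate and $\mathsf q$ Tobin's q. The monetary, preference and capital-quality disturbances are $\nu$, $\mathsf Z$ and $\Omega$, with persistence $0.3$, $0.5$ and $0.66$.

Eliminating hours, wages and the rental rate from the system of WLSW gives, along an impulse response,

$$
\begin{aligned}
\mathsf Y_t&=0.75322\,\mathsf C_t+0.24678\,\mathsf I_t, &
\mathsf m_t&=\mathsf C_t+8.375\,\mathsf Y_t-3.375(\Omega_t+\mathsf K_t),\\
\mathsf C_t&=\mathsf C_{t+1}-\mathsf r_t+0.5\,\mathsf Z_t, &
\mathsf K_{t+1}&=0.975\,\mathsf K_t+0.025\,\mathsf I_t,\\
\mathsf q_t&=2.48\,(\Delta\mathsf I_t-\beta\,\Delta\mathsf I_{t+1}), &
\mathsf q_t&=0.03218\,(\mathsf m+\mathsf Y-\mathsf K)_{t+1}+0.96782\,\mathsf q_{t+1}-\mathsf r_t,\\
\pi_t&=\beta\pi_{t+1}+0.08517\,\mathsf m_t, &
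\mathsf r_t&=1.5\,\pi_t-\pi_{t+1}+0.125\,(\mathsf Y_t-\mathsf Y^n_t)+\nu_t .
\end{aligned}
$$

Here $\beta=0.99264$ and $\mathsf K_0=\mathsf I_{-1}=0$. The flexible-price economy, which determines $\mathsf Y^n$, replaces the last line with $\mathsf m_t=0$.

Each bounded response is a sum of terms proportional to $x^t$. The coefficients of $(\mathsf C,\mathsf I,\pi)$ are as follows, with the last digit subject to rounding.

| $x$ | Monetary | Preference | Capital quality |
|---|---|---|---|
| own persistence | $(-.5668,\,.1516,\,-.4621)$ | $(.1395,\,.6012,\,.4005)$ | $(.7818,\,-1.5208,\,-.2993)$ |
| $.96178$ | $(-.0216,\,.0189,\,.0042)$ | $(-.0048,\,.0042,\,.0009)$ | $(.0084,\,-.0074,\,-.0016)$ |
| $.74022$ | $(.1133,\,-.3887,\,-.0370)$ | $(.2663,\,-.9138,\,-.0869)$ | $(-.5046,\,1.7312,\,.1647)$ |
| $.96431$ | $0$ | $(-.0335,\,.0246,\,0)$ | $(.0288,\,-.0211,\,0)$ |
| $.71142$ | $0$ | $(-.0005,\,.0015,\,0)$ | $(.0012,\,-.0035,\,0)$ |

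The flexible-price coefficients of $(\mathsf C^n,\mathsf I^n)$ are:

| $x$ | Preference | Capital quality |
|---|---|---|
| own persistence | $(-.3120,\,1.0158)$ | $(1.4650,\,-3.1402)$ |
| $.96431$ | $(-.0502,\,.0369)$ | $(.0431,\,-.0317)$ |
| $.71142$ | $(.4810,\,-1.4726)$ | $(-1.1131,\,3.4082)$ |

Both tables can be checked by substitution. The column sums of the first give the impact responses in Section 5.2.

Scaling these responses by the standard deviations gives $S$, and hence $\Sigma$. The investment effect on impact is $\varphi_{\mathsf I}$ times the coefficient on $\mathsf I$ in the regression of $\pi$ on $(\mathsf C,\mathsf I)$ under $\Sigma$. The consumption effect is obtained in the same way. Dividing by $\varphi_\pi$ gives the reported shares.
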